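\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rd}{R^{\downarrow}}
\newcommand{\Gabs}{\Gamma_{\rm abs}}
\newcommand{\Gund}{\Gamma_{\rm under}}
\newcommand{\Gov}{\Gamma_{\rm over}}
\newcommand{\Gany}{\Gamma_{\rm any}}

\title{Job-Size Testing with Restarts:\\ How Accurate Must a Test Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In load balancing with job-size testing, a scheduler predicts the size of each job and routes it accordingly to a first-come first-served server. Anselmi and Doncel analyzed this technique for jobs of two sizes. We ask what can be guaranteed for all size distributions, with bounded but arbitrary range, when the test errs with probability at most $\delta>0$. If each job is dispatched once, the worst-case mean waiting time is unbounded, so we also allow jobs to be killed at a time limit and restarted.

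For Poisson arrivals at load $\rho$, static random routing and a number of servers growing to infinity, we determine the optimal worst-case mean waiting time exactly when the test either is right or abstains. It is finite for every $\rho<1$. For fixed $\delta$ and $\rho\uparrow1$, it is asymptotic to $\delta e^{1+\delta\rho/(1-\rho)}$ mean job sizes, which is $e^{1/(1-\rho)}$ without a test. In the same setting, we find how small $\delta$ must be in heavy traffic to stay within a constant factor of static routing with exact sizes. Tests that never underestimate need $\delta=O(1-\rho)$, as do tests with arbitrary errors. The threshold is $(1-\rho)\ln\frac1{1-\rho}$ for tests that never overestimate, and twice this for tests that abstain. Finally, for fixed $\delta$, no feedback-free routing improves the heavy-traffic exponent $\delta/(1-\rho)$, whatever the number of servers.
\end{abstract}

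\section{Introduction}

A scheduler that feeds first-come first-served (FCFS) servers can reduce waiting times considerably by keeping short jobs away from long ones. It has two ways to tell them apart. It can run a testing algorithm, which returns a prediction that may be wrong. It can also run the job under a time limit, and restart it elsewhere if the limit is reached. The second method is never wrong, but the work done in a killed run is lost. This paper determines what the two methods can guarantee together.

\subsection{Motivation}

Anselmi and Doncel~\cite{AD} introduced a queueing model of load balancing with testing, in which jobs are routed at random on the basis of their predictions. They identify a lower bound $\Rd$ on the mean waiting time that depends only on the load and on the mean job size. For two-point size distributions and sufficiently many servers, they come within a constant factor of $\Rd$ as the larger size grows, provided that the error probabilities vanish polynomially in that size. They motivate two-point distributions partly as a worst case, single out tests that never underestimate (``No False Small'') as the desirable ones, and leave general distributions open.

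How far does such a guarantee extend? One would like an accuracy requirement that does not involve the range or the variance of job sizes. We will see that none exists if each job is dispatched once. High performance computing platforms, however, already kill jobs that exceed their time limit, and these jobs are then resubmitted~\cite{Aupy}. With this mechanism such a requirement does exist, and it depends on the load and on the kind of errors that the test makes.

\subsection{Related Work}

Routing by successive time limits is Harchol-Balter's Task Assignment by Guessing Size (TAGS)~\cite{HB}. The closest analysis is by Bachmat, Doncel and Sarfati~\cite{BDS}, for one server per limit. They characterize stability and bound the waiting time when the total load is below the capacity of one server. Their distribution-independent bounds grow with the range of job sizes. Two-server systems are studied further in~\cite{BD}, stages with several servers in~\cite{EM}, and a TAGS-like threshold is used for tail latency in~\cite{SPLIT}. We know of no earlier determination of the best guarantee that is uniform in the size distribution and its range, even without predictions.

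Geometric limits with a random offset are a standard device in online search and bidding~\cite{KRT,CKNY}. J\"ager et al.~\cite{JSSW} apply them to kill-and-restart scheduling of finitely many jobs, and bidding with untrusted advice is studied in~\cite{ADJKR}. We borrow this device. In those problems, lost work costs a constant factor. In a queueing system it must fit into the spare capacity, which forces the limits exponentially far apart.

Queues with predictions are surveyed in~\cite{MS}. Guarantees under bounded multiplicative errors are known for a single server with preemption~\cite{SGM,LLSW}, where no work is lost. Underestimates are often the main concern in this literature. An exception is Chen and Dong~\cite{CD}, who find that classifying short jobs as long is the more harmful error in a heavily loaded two-class priority queue. We obtain an asymmetry in the same direction for dispatching, with sharp thresholds.

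\subsection{Contribution}

We extend the model of~\cite{AD} to general size distributions and to restarts. Our measure is the optimal mean waiting time divided by $\Rd$, in the worst case over size distributions and over tests with error probability at most $\delta$. The first two results below concern static random routing in the large-system limit.
\begin{itemize}
\item For tests that either are right or abstain, we compute this measure exactly, for every load $\rho$ and every $\delta$ (Theorem~\ref{th:abs}). It is finite, and for fixed $\delta$ it grows exponentially in $\delta/(1-\rho)$. The extremal distributions are Pareto with index one, and two-point distributions are far from the worst case.
\item We locate the accuracy at which the measure stays bounded as $\rho\uparrow1$. Under No False Small, this happens if and only if $\delta=O(1-\rho)$. At this scale the limit is the same as for arbitrary errors (Theorem~\ref{th:over}). The threshold is $(1-\rho)\ln\frac1{1-\rho}$ if all errors are underestimates, and twice this if they are abstentions (Theorem~\ref{th:under}).
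\item For fixed $\delta$ and $\rho\uparrow1$, a lower bound with the same exponent holds for any number of servers and any routing that does not use feedback from the servers (Theorem~\ref{th:finite}). The servers may even reorder their queues.
\end{itemize}

\subsection{Organization}

Section~\ref{sec:model} defines the model. Sections~\ref{sec:large} and~\ref{sec:finite} state the results for large and for finite systems. Section~\ref{sec:num} gives numerical values and Section~\ref{sec:concl} concludes. Proofs are in the Appendix.

\section{Load Balancing with Testing and Restarts}\label{sec:model}

\subsection{Architecture}

There are $N$ unit-speed FCFS servers, each with its own unlimited queue.

\subsubsection{Jobs}

Jobs arrive as a Poisson process of rate $\lambda N$. Each has a size $X$ and a prediction $Y$, and these pairs are i.i.d.\ and independent of the arrival times. We call the law of $(X,Y)$ an \emph{instance}. We require only that $X\in[x_m,x_M]$ and $Y\in[x_m,x_M]\cup\{?\}$ for some $0<x_m\le x_M<\infty$ depending on the instance. The symbol $?$ means that the test abstains. The load is $\rho:=\lambda\E[X]\in(0,1)$.

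\subsubsection{Dispatching Policy}

A \emph{run} with limit $t\in(0,\infty]$ occupies a server for $\min(X,t)$ time units. If $X\le t$, the job leaves. Otherwise it is killed, and its next run starts from scratch.

A \emph{static policy} divides the servers into pools $1,\dots,K$, where pool $k$ has $\lfloor c_kN\rfloor$ servers and $\sum_kc_k\le1$. Using its prediction and independent randomness, each job draws an itinerary
\[
(k_1,t_1),\dots,(k_n,t_n),\qquad k_1<\dots<k_n,\quad t_n=\infty .
\]
Its $i$-th run, if needed, has limit $t_i$ and takes place at a uniformly chosen server of pool $k_i$. The policy, including $K$, may depend on the instance but not on $N$. Pools that are never visited are discarded. The large-system policies of~\cite{AD} have $K=2$ and $n=1$.

\subsection{Testing Algorithm: Frequency and Type of Errors}

For $\delta\in(0,1]$, an instance has \emph{error at most $\delta$} if
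\begin{equation}\label{eq:err}
\pp(Y\ne X\mid X)\le\delta\quad\text{almost surely}.
\end{equation}
We distinguish four types of tests:
\begin{itemize}
\item \emph{abs}: the test is right or abstains, $Y\in\{X,?\}$;
\item \emph{under}: $Y\le X$;
\item \emph{over}: $Y\ge X$, which is the No False Small property of~\cite{AD};
\item \emph{any}: $Y$ is a number, with no further restriction.
\end{itemize}
The case $\delta=1$ includes the absence of a test. Our upper bounds use only the consequence $\E[X;Y\neq X]\le\delta\,\E[X]$ of~\eqref{eq:err}.

We take the test as given. In~\cite{AD}, testing takes place in an M/M/1 queue, whose output is Poisson and whose delay is added to the waiting time at the servers. That delay does not depend on the dispatching policy, and we leave it out. Thus our lower bounds hold even if testing is free, whereas its cost must be added to our upper bounds.

\subsection{Performance Measure}

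Let $S^{(k)}$ be the duration of a job's run in pool $k$, with $S^{(k)}=0$ if there is no such run. A static policy is \emph{stable} if $\lambda\E[S^{(k)}]<c_k$ for all $k$. For a stable policy, put
\begin{equation}\label{eq:R}
w_k:=\frac{\lambda\,\E[(S^{(k)})^2]}{2(c_k-\lambda\E[S^{(k)}])},\qquad
R:=\sum_k\pp(S^{(k)}>0)\,w_k .
\end{equation}
Proposition~\ref{pr:limit} below shows that $R$ is the mean waiting time in a large system. Throughout, we write
\[
\eps:=\frac{1-\rho}{\rho},\qquad u:=\frac\delta\eps,\qquad
\Rd:=\frac{\lambda\E[X]^2}{2(1-\rho)}=\frac{\E[X]}{2\eps}.
\]
Here $\eps$ is the spare capacity per unit of useful work, and $u$ compares the error probability with it. The benchmark $\Rd$ is that of~\cite{AD}. It is the infimum of $R$ when sizes are known exactly (see Lemma~\ref{lem:plan}).

For each type of test, our object of study is
\[
\Gamma_{\rm type}(\rho,\delta):=\sup_{\text{instances}}\ \inf_{\text{stable static policies}}\ \frac{R}{\Rd},
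\]
where the supremum is over instances of that type with error at most $\delta$, at load $\rho$. Replacing $?$ by $x_m$ or by $x_M$ creates neither information nor errors. Hence
\begin{equation}\label{eq:order}
\Gabs\le\Gund\le\Gany,\qquad \Gabs\le\Gov\le\Gany .
\end{equation}
The measure $R$ excludes the time spent in killed runs. By stability, the mean of that time is less than $\eps\E[X]$.

\section{Large Systems}\label{sec:large}

\subsection{Limiting Regime}

Killed jobs do not form a Poisson process, so the Pollaczek--Khinchine expression~\eqref{eq:R} needs a justification.

\begin{proposition}\label{pr:limit}
Fix an instance and a stable static policy. For all large $N$ the system has a stationary regime, in which the mean total waiting time of a job converges to $R$ as $N\to\infty$.
\end{proposition}

Thus, in the definition of $\Gamma$, the limit in $N$ is taken for each instance before the worst case.

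\subsection{Tests that Abstain}

Let $f(\ell):=\sqrt{2e^\ell-1}$.

\begin{theorem}\label{th:abs}
For all $\rho\in(0,1)$ and $\delta\in(0,1]$,
\begin{equation}\label{eq:abs}
\Gabs(\rho,\delta)=\min_{\ell>u}\frac{\big((1-\delta)\ell+\delta f(\ell)\big)^2}{\ell(\ell-u)}\ \ge\ \frac{\delta^2e^u}{1+u}.
\end{equation}
For fixed $\delta$ and $\rho\uparrow1$, the optimal worst-case mean waiting time satisfies
\[
\Gabs\,\Rd\sim\delta\,e^{u+1}\,\E[X].
\]
For $\delta=1$, the right-hand side is $e^{1/(1-\rho)}\,\E[X]$.
\end{theorem}

To approach~\eqref{eq:abs}, jobs without a prediction are given geometric limits of ratio $e^\ell$. The optimal $\ell$ depends only on $\rho$ and $\delta$. Beyond its range, the size distribution is needed only to size the pools. The lower bound comes from the following instance, as $L\to\infty$:
\begin{equation}\label{eq:pareto}
\begin{gathered}
X\in[1,e^L],\qquad \pp(X>t)=1/t\quad(1\le t<e^L),\qquad \E[X]=1+L,\\
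Y={?}\ \text{ with probability $\delta$, independently of $X$, and $Y=X$ otherwise.}
\end{gathered}
\end{equation}

\begin{remark}\label{rem:two}
(i) If each job has only one run, the worst-case ratio is infinite for every $\rho$, every $\delta>0$ and all four types of test.
(ii) If $X$ takes two values and $\rho\ge1/2$, some static policy has $R/\Rd\le5/\eps$ without using any test. The exponential growth therefore cannot be seen on two-point distributions.
\end{remark}

\subsection{No False Small}

Suppose now that a wrong prediction cannot be recognized as such. Let
\[
\Phi(u):=\min_{\ell>u}\frac{4(e^{\ell/2}-1)^2}{\ell(\ell-u)} .
\]

\begin{theorem}\label{th:over}
For all $\rho\in[1/2,1)$ and $\delta\in(0,1]$,
\begin{equation}\label{eq:over}
\frac{e^u}{4(1+u)}\le\Gov(\rho,\delta)\le\Gany(\rho,\delta)\le 8e^{u+2}.
\end{equation}
Moreover, for every fixed $u>0$,
\begin{equation}\label{eq:overlim}
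\lim_{\rho\uparrow1}\Gov(\rho,u\eps)=\lim_{\rho\uparrow1}\Gany(\rho,u\eps)=\Phi(u).
\end{equation}
\end{theorem}

An error probability $O(1-\rho)$ therefore gives a waiting time $O(\Rd)$, however variable the sizes and however large the errors. This accuracy is also necessary under No False Small. By~\eqref{eq:overlim}, excluding underestimates does not even improve the limiting constant. Also,~\eqref{eq:order},~\eqref{eq:abs} and~\eqref{eq:over} show that $\ln\Gamma\sim\delta/(1-\rho)$ for all four types when $\delta$ is fixed.

\begin{remark}\label{rem:kappa}
Exact predictions are not essential. If a prediction is counted as correct whenever $Y/\kappa\le X\le Y$, for some $\kappa\ge1$, the upper bound in~\eqref{eq:over} becomes $8\kappa e^{u+2}$.
\end{remark}

\subsection{No False Large}

Tests that never overestimate, and tests that abstain, may err more often.

\begin{theorem}\label{th:under}
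Fix $\alpha>0$ and let $\delta=\alpha\,\eps\ln(1/\eps)$. With the convention $1/0=\infty$,
\[
\lim_{\rho\uparrow1}\Gund(\rho,\delta)=\frac1{(1-\alpha)^+},\qquad
\lim_{\rho\uparrow1}\Gabs(\rho,\delta)=\frac1{(1-\alpha/2)^+}.
\]
\end{theorem}

Here is some intuition for the three thresholds. A limit wastes too much if, near it, mispredicted jobs carry more than a fraction $\eps$ of the work per unit of $\ln X$. Errors of total weight $\delta$ can thus exclude limits from a range of sizes of ratio $e^u$. If this range lies below the prediction, about $e^u$ tiny jobs share the queue of each correctly predicted job. If it lies above, it inflates the second moment by a relative amount of about $\eps e^u$. If the test abstains, the correctly predicted jobs are served apart, and the excess falls to $\eps^2e^u$, up to powers of $u$.

\section{Finite Systems}\label{sec:finite}

The exponential growth is not caused by random routing or by the limit in $N$. Call a policy \emph{feedback-free} if it gives each job a finite sequence of servers and limits, ending with the limit $\infty$, as a function of all arrival times, all predictions and independent randomness. This covers static policies, TAGS, round-robin and routing to the least predicted workload.

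Runs are not interrupted before their limit. Their order and starting times may be chosen in any way that uses, about the sizes, only the predictions and what the runs have revealed so far. The \emph{delay} of a job is its sojourn time minus its size. For a system started empty, let
\[
D:=\liminf_{t\to\infty}\frac{\E[\text{total delay of the jobs arriving in }[0,t]]}{\lambda Nt}.
\]

\begin{theorem}\label{th:finite}
Suppose that $\rho\ge1/2$, $u>2$ and $\eps e^{u-2}\ge8u$. On instance~\eqref{eq:pareto} with $L=u-2$, for every $N\ge1$ and every feedback-free policy,
\[
D\ge\frac{\eps^2e^{u-2}}{64u^2}\,\E[X].
\]
\end{theorem}

For fixed $\delta$, the hypotheses hold when $\rho$ is close to one, and the bound is $e^{u-O(\ln u)}\E[X]$. It matches Theorem~\ref{th:abs} up to a factor polynomial in $1/(1-\rho)$.

\section{Numerical Results}\label{sec:num}

The table evaluates $\Gabs$ from~\eqref{eq:abs}, to two significant digits.
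\begin{center}
\begin{tabular}{l|cccc}
 &$\rho=0.5$&$\rho=0.8$&$\rho=0.9$&$\rho=0.95$\\\hline
$\delta=1$ (no test)&$6.2$&$58$&$4.4\times10^3$&$4.8\times10^7$\\
$\delta=0.5$&$2.7$&$6.3$&$33$&$1.9\times10^3$\\
$\delta=0.1$&$1.2$&$1.4$&$1.7$&$2.5$
\end{tabular}
\end{center}
Without restarts, every entry would be infinite. Restarts alone give a useful guarantee at moderate loads only. At load $0.95$, a test that identifies nine jobs out of ten improves that guarantee by seven orders of magnitude.

\section{Conclusion and Perspectives}\label{sec:concl}

In large systems with static routing, a waiting time of order $\Rd$ can be guaranteed for all size distributions if testing is combined with restarts. The accuracy required is then set by the spare capacity, and we have located it for each type of error.

Three questions remain open. We have no exact formula for $\Gund$, $\Gov$ or $\Gany$ at a fixed load when $\delta<1$. We have not quantified the number of servers needed to approach our upper bounds, which depends on the instance. Finally, our lower bounds do not cover routing that uses the state of the queues, and it would be interesting to know how much feedback removes the exponential.

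\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{pr:limit}}

This is a feed-forward case of the Poisson hypothesis (see~\cite{RS}). We give a direct proof because we need the stationary means to converge.

Let arrivals occur on the whole real line, draw all server choices in advance, and break ties by order of arrival to the system. For large $N$ every server has load below one, so Loynes's construction, applied pool after pool, gives a stationary regime. The \emph{mark} of a job consists of its size, prediction and itinerary. We prove by induction on $k$ that:
\begin{itemize}
\item[(a)] for a typical job visiting pool $k$, the time $Z$ from its arrival to its entry into that pool has all moments bounded in $N$;
\item[(b)] for each bounded interval $J$ and measurable set of marks $H$, the number of jobs with mark in $H$ entering pool $k$ during $J$, divided by $N$, converges in probability to $\lambda|J|\,\pp(\text{mark}\in H,\ S^{(k)}>0)$.
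\end{itemize}
Both are clear for $k=1$. Assuming them for pool $k$, we show that the waiting time there has bounded moments and mean tending to $w_k$, and that the departures from pool $k$ also satisfy (b). A mark determines the pools visited, so these conclusions for pools $1,\dots,k$ give (a) and (b) for pool $k+1$. They also give the proposition.

\emph{Uniform bounds.} Fix a server of pool $k$. The jobs that will visit it arrive to the system at Poisson times $a_j$, at a rate $\nu_N\to\nu>0$, with bounded i.i.d.\ run durations. They enter the server at times $a_j+Z_j$. Choose $\eta\in(0,1/2)$ such that the server's load is at most $(1-\eta)^2-\eta$ for large $N$.

Let $M_1:=\sup_j(Z_j-\eta|a_j|)^+$. By Campbell's formula,
\[
\pp(M_1>x)\le\nu_N\int_{\mathbb R}\pp(Z>x+\eta|a|)\,da ,
\]
so $M_1$ has bounded moments by (a). Let $M_2\ge0$ be the least number such that, for all $s\ge0$, the jobs with $a_j\in[-s,1]$ bring at most $(1-\eta)^2s+M_2$ work and number at most $2\nu s+M_2$. It is the larger of two suprema of compound Poisson processes with bounded jumps and negative drift, so it has an exponential tail uniformly in large $N$. Put $M:=M_1+M_2$.

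A job entering during $[-s,1]$ has $a_j\in[-(s+M_1)/(1-\eta),1]$. Such jobs therefore bring at most $(1-\eta)s+M$ work and number at most $4\nu(s+M)+M$. It follows that the workload during $[0,1]$ is at most $M$, and that a busy period covering time $0$ starts no earlier than $-M/\eta$. Hence the numbers of entries and departures during $[0,1]$, and the waiting times of these entries, have bounded moments. By Campbell's formula, so does the waiting time of a typical job.

\emph{Convergence.} The input of pool $k$ does not depend on the server choices within pool $k$. Given this input, jobs choose their servers independently and uniformly. Label each job by its run duration and by whether its mark is in $H$. By (b) and the Poisson limit for rare independent choices, the labelled inputs of two fixed servers converge jointly, on bounded intervals, to independent marked Poisson processes.

If $M<\eta s$, the stationary queue agrees on $[0,1]$ with the queue started empty at time $-s$. The probability of this event tends to one as $s\to\infty$, uniformly in $N$. For the queue started empty, consider the total wait of the jobs entering in $[0,1]$, and the number of departures in $J\subseteq[0,1]$ with mark in $H$. Both are continuous functions of the input at almost every Poisson configuration. For the two stationary servers, these quantities therefore converge jointly in law to those of two independent stationary M/G/1 queues. Their moments converge by the uniform bounds.

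The Pollaczek--Khinchine formula now gives the limit $w_k$. The departure counts of two servers have covariance tending to zero, and each has mean tending to $\lambda|J|\,\pp(\text{mark}\in H,\ S^{(k)}>0)/c_k$. Exchangeability and Chebyshev's inequality give (b) for the departures. General intervals $J$ follow by stationarity and additivity. \qed

\subsection{Reduction to a Single Job}

A \emph{plan} draws, from $Y$ and independent randomness, a sequence of limits and weights $(t_1,v_1),\dots,(t_n,v_n)$. Here $t_n=\infty$, $n$ is bounded, and the weights lie in a compact subset of $(0,\infty)$. If run $i$ is made, its duration is $S_i=\min(X,t_i)$ and its \emph{cost} is $(v_i+S_i^2/v_i)/2\ge S_i$. The \emph{waste} of a job is the total duration of its killed runs. Let
\[
A:=\frac{\E[\text{total cost}]}{\E[X]}\ge1,\qquad B:=\frac{\E[\text{waste}]}{\E[X]} .
\]
These ratios do not change if time is rescaled, or if the law of $(X,Y)$ is multiplied by a constant. We may thus describe instances by finite measures. The next lemma is a linearized form of Kleinrock's square-root capacity assignment~\cite{Kl}.

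\begin{lemma}\label{lem:plan}
For every instance, the infimum of $R/\Rd$ over stable static policies equals the infimum of $A^2/(1-B/\eps)$ over plans with $B<\eps$.
\end{lemma}

\begin{proof}
Rescale so that $\E[X]=1$. Then $1/\lambda=1+\eps$ and $\Rd=1/(2\eps)$. Sums over $i$ range over the runs made.

Given a stable policy, keep its limits and set $v_i=\beta w_{k_i}$ with $\beta>0$. By~\eqref{eq:R},
\[
0<\E\sum_i\frac{S_i^2}{w_{k_i}}=2\sum_k\Big(\frac{c_k}\lambda-\E[S^{(k)}]\Big)\le2(\eps-B).
\]
Thus $A\le\beta R/2+(\eps-B)/\beta$, and the best $\beta$ gives $A^2\le2R(\eps-B)$.

Conversely, take a plan with $B<\eps$. Round its weights to a finite set, which changes $A$ arbitrarily little. Put $A_1=\E\sum_iv_i$, $A_2=\E\sum_iS_i^2/v_i$ and $\beta=A_2/(2(\eps-B))$. Create one pool for each pair $k=(i,v)$ used with positive probability, order the pools by $i$, and let
\[
c_k=\lambda\Big(\E[S^{(k)}]+\frac{\E[(S^{(k)})^2]}{2\beta v}\Big).
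\]
Then $\sum_kc_k=1$, the policy is stable, and $w_k=\beta v$. Hence $R=A_1A_2/(2(\eps-B))\le A^2/(2(\eps-B))$.
\end{proof}

\begin{lemma}\label{lem:dual}
If $\mathcal K\subseteq[1,\infty)\times[0,\infty)$ is convex and contains a point $(a,b)$ with $b<1$, then
\[
\inf_{(a,b)\in\mathcal K,\ b<1}\frac{a^2}{1-b}=\sup_{\theta>0}\,4\theta\Big(\inf_{(a,b)\in\mathcal K}(a+\theta b)-\theta\Big).
\]
\end{lemma}

\begin{proof}
The inequality $\ge$ follows from $(a-2\theta(1-b))^2\ge0$. Let $g$ be the left-hand side. The open convex set $\mathcal U=\{(a,b)\in\mathbb R^2:b<1-(a^+)^2/g\}$ is disjoint from $\mathcal K$. So some nonzero linear form $pa+qb$ has infimum over $\mathcal K$ at least its supremum over $\mathcal U$. This supremum is finite, which forces $p\ge0$ and $q>0$. Also $p>0$, since otherwise $b\ge1$ on $\mathcal K$. With $\theta=q/p$, we get $\inf_{\mathcal K}(a+\theta b)\ge\theta+g/(4\theta)$.
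\end{proof}

Plans can be mixed, so the attainable pairs $(A,B/\eps)$ form a convex set. Therefore
\begin{equation}\label{eq:dual}
\inf\frac R\Rd=\sup_{\theta>0}4\theta\,(C(\theta)-\theta),\qquad C(\theta):=\inf_{\text{plans}}\Big(A+\frac{\theta B}\eps\Big).
\end{equation}
Next, let $\varphi$ be convex on $(0,\infty)$ with $\varphi(\ell)\ge\ell$. The set $\{(a,u/\ell):\ell>0,\ a\ge\varphi(\ell)/\ell\}$ is convex, because $b\mapsto b\,\varphi(u/b)$ is convex. Therefore
\begin{equation}\label{eq:curve}
\inf_{\ell>u}\frac{\varphi(\ell)^2}{\ell(\ell-u)}=\sup_{\theta>0}4\theta\,(c_\varphi(\theta)-\theta),\qquad
c_\varphi(\theta):=\inf_{\ell>0}\frac{\varphi(\ell)+\theta u}{\ell}.
\end{equation}

\paragraph{Tools for upper bounds.} We describe some plans by infinite increasing sequences of limits. Deleting the runs with limit below $x_m$, and replacing the first limit that is at least $x_M$ by $\infty$, yields a plan with no larger cost or waste.

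For $y,\ell>0$, the \emph{grid} is $g_i=ye^{\ell(i+U)}$, $i\in\mathbb Z$, with $U$ uniform on $[0,1)$. Its mean measure is $dt/(\ell t)$, and $g_{-1}<y\le g_0$. For all $s,x>0$,
\begin{equation}\label{eq:main}
\E[g_{-1};g_{-1}<s]\le\frac{\min(s,y)}\ell,\qquad
\E\Big[\frac{\min(x,g_0)^2}{g_{-1}}\Big]\le\int_0^\infty\frac{\min(x,e^\ell t)^2}{\ell t^2}\,dt=\frac{2e^\ell x}\ell .
\end{equation}
Call run $i$ \emph{regular} if $t_i=e^\ell t_{i-1}$ and $v_i=f(\ell)t_{i-1}$. If the limits have mean measure at most $dt/(\ell t)$, then a job of size $x$ has
\begin{equation}\label{eq:geo}
\E[\text{waste}]\le\frac x\ell,\qquad
\E[\text{cost of regular runs}]\le\int_0^x\Big(f(\ell)t+\frac{\min(x,e^\ell t)^2}{f(\ell)t}\Big)\frac{dt}{2\ell t}=\frac{f(\ell)}\ell\,x .
\end{equation}

\paragraph{Tools for lower bounds.} The quantity $A+\theta B/\eps$ is linear in the plan. For the jobs sharing one prediction, it thus suffices to bound it for each deterministic sequence. Suppose that a run of such a sequence is made by jobs of total mass $p$, whose squared run durations integrate to $s$. Its cost then integrates to
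\begin{equation}\label{eq:amgm}
(pv+s/v)/2\ge\sqrt{ps}.
\end{equation}
The next lemma turns examples with a single prediction into instances that satisfy~\eqref{eq:err} at every size.

\begin{lemma}\label{lem:spread}
Consider an instance with size $X_0$, constant prediction $1$ and $\E[X_0;X_0\ne1]\le\delta\,\E[X_0]$. Let $C_0$ be its function in~\eqref{eq:dual}. If $X_0\le1$, then $\Gov\ge4\theta(C_0(\theta)-\theta)$ for all $\theta>0$. If $X_0\ge1$, the same holds for $\Gund$.
\end{lemma}

\begin{proof}
Let $m=\E[X_0]$ and choose $r$ with $X_0\in[1/r,r]$. Give $Y$ the measure $y^{-2}dy$ on $[1,e^M]$, independently of $X_0$, and put $X=YX_0$. The total work is $mM$. The mispredicted sizes lie in $[1/r,re^M]$ and have density
\[
x^{-2}\,\E[X_0;\ X_0\ne1,\ 1\le x/X_0\le e^M]\le\delta mx^{-2}.
\]
The correctly predicted sizes have density at least $(1-\delta)mx^{-2}$ on $[1,e^M]$. Add correctly predicted jobs with density $mx^{-2}$ on $[1/r,1)\cup(e^M,re^M]$. Now~\eqref{eq:err} holds, the instance has the required type, and the added work is $2m\ln r$. Conditioning on $Y\in[1,e^M]$ and rescaling time gives $C(\theta)\ge C_0(\theta)M/(M+2\ln r)$. Use~\eqref{eq:dual} and let $M\to\infty$.
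\end{proof}

\subsection{Proof of Theorem~\ref{th:abs} and Remark~\ref{rem:two}}

Let $\varphi(\ell)=(1-\delta)\ell+\delta f(\ell)$. We have $f(\ell)\ge\ell$ and $f''(\ell)=e^\ell(e^\ell-1)/f(\ell)^3\ge0$, so~\eqref{eq:curve} applies.

\emph{Upper bound.} Give a job of known size one run, with weight $Y$. Give the other jobs regular runs on a grid. By~\eqref{eq:geo}, $A\le\varphi(\ell)/\ell$ and $B\le\delta/\ell$. Apply Lemma~\ref{lem:plan} with any $\ell>u$.

\emph{Lower bound.} Take instance~\eqref{eq:pareto}. Jobs of known size contribute at least $1-\delta$ to $A$. Fix a deterministic sequence for the other jobs. Let $\tau_1<\dots<\tau_k$ be its limits in $(1,e^L)$ that exceed all earlier limits. Put $\tau_0=1$, $\tau_{k+1}=e^L$ and $\ell_j=\ln(\tau_j/\tau_{j-1})$.

For $1\le j\le k+1$, the first run with limit at least $\tau_j$ is made, almost surely, exactly when $X>\tau_{j-1}$. Conditionally on abstention, this run has
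\[
p=1/\tau_{j-1},\qquad s=\E[\min(X,\tau_j)^2;X>\tau_{j-1}]=2\tau_j-\tau_{j-1}.
\]
By~\eqref{eq:amgm}, its mean cost is at least $f(\ell_j)$. If $j\le k$, its mean waste is $\tau_j\pp(X>\tau_j)=1$. Since $\sum_j\ell_j=L$,
\[
(1+L)\Big(A+\frac{\theta B}\eps\Big)\ge\sum_{j=1}^{k+1}\varphi(\ell_j)+k\theta u\ge L\,c_\varphi(\theta)-\theta u .
\]
Letting $L\to\infty$ in~\eqref{eq:dual} gives $\Gabs\ge4\theta(c_\varphi(\theta)-\theta)$ for each $\theta$. Now~\eqref{eq:curve} gives the equality in~\eqref{eq:abs}.

\emph{Estimates.} For $\ell=u+s$ with $s>0$,
\begin{equation}\label{eq:elem}
\ell(\ell-u)\le(1+u)\,s(1+s)\le(1+u)\,e^{\ell-u}.
\end{equation}
Together with $\varphi(\ell)^2\ge\delta^2e^\ell$, this gives the inequality in~\eqref{eq:abs}. For fixed $\delta$ and $u\to\infty$, we have $\varphi(\ell)^2\sim2\delta^2e^\ell$ uniformly in $\ell>u$, and $\min_{s>0}e^s/(s(1+s/u))\to e$. Hence $\Gabs\sim2\delta^2e^{u+1}/u=2\eps\delta e^{u+1}$, as claimed.

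\emph{Remark~\ref{rem:two}.} The proof of Lemma~\ref{lem:plan} preserves the limits of a policy. With one run per job we have $k=0$ above, so $A\ge\delta f(L)/(1+L)\to\infty$. The argument for~\eqref{eq:order} extends this to the other types, which proves (i).

For (ii), let $r=x_m/x_M$ be the ratio of the two sizes. If $r\le\eps/2$, take $t_1=v_1=x_m$ and $v_2=x_M$. Then $B\le r$ and $A=1+B$, so $A^2/(1-B/\eps)\le9/2$. Otherwise, one run of weight $\sqrt{\E[X^2]}$ gives $B=0$ and $A^2\le1/r<2/\eps$. \qed

\subsection{Proof of Theorem~\ref{th:over} and Remark~\ref{rem:kappa}}

\emph{Lower bounds.} We first show that, for $\delta<1$,
\begin{equation}\label{eq:overlow}
\Gov\ge(1-\delta)^2\,\Phi(u).
\end{equation}
Let $\varphi(\ell)=2(e^{\ell/2}-1)$, fix $\theta>0$, and put $\bar z=c_\varphi(\theta)>1$ and $\mu=(1-\delta)\theta/\eps$. Taking $\ell=2\ln\bar z$ in the definition of $c_\varphi$ gives $2(\bar z\ln\bar z-\bar z+1)\le\theta u$. The function
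\begin{equation}\label{eq:tz}
t(z):=\frac{\bar z-z}{\mu z^2}
\end{equation}
decreases on $[1,\bar z]$. Let $z(t)$ be its inverse, extended by $z(t)=1$ for $t>t(1)$. Then $z(t)+\mu t\,z(t)^2\ge\bar z$ for all $t\ge0$, and
\[
\int_0^\infty(z(t)^2-1)\,dt=\int_1^{\bar z}2z\,t(z)\,dz=\frac2\mu(\bar z\ln\bar z-\bar z+1)\le\frac\delta{1-\delta}.
\]

For a small $x_m>0$, consider the measure on $[x_m,1]$ that gives mass $G(t)=z(\max(t,x_m))^2$ to the sizes above $t$, for $0\le t<1$. Let all predictions be $1$. The atom at $1$ has mass at least one, and the total work is $\int_0^1G\le1/(1-\delta)$. So Lemma~\ref{lem:spread} applies.

In a deterministic sequence, consider the first run with limit at least $1$. Let $t$ be the largest earlier limit, or $0$ if there is none. This run has $p=G(t)$ and $s\ge1$, and the earlier runs waste at least $tG(t)$. The total cost plus $\mu$ times the total waste is thus at least
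\[
\sqrt{G(t)}+\mu tG(t)\ge z(x_m).
\]
Hence $C_0((1-\delta)\theta)\ge(1-\delta)z(x_m)$. Letting $x_m\downarrow0$ in Lemma~\ref{lem:spread} gives $\Gov\ge(1-\delta)^2\,4\theta(\bar z-\theta)$, and~\eqref{eq:curve} yields~\eqref{eq:overlow}.

This proves the lower bound in~\eqref{eq:overlim}. The lower bound in~\eqref{eq:over} is trivial if $e^u\le4$, since $\Gov\ge1$. If $e^u>4$, then $\varphi(\ell)^2\ge e^\ell$ for $\ell>u$, so $\Phi(u)\ge e^u/(1+u)$ by~\eqref{eq:elem}. Use~\eqref{eq:overlow} if $\delta\le1/2$, and~\eqref{eq:order} with~\eqref{eq:abs} otherwise.

\medskip
\emph{Upper bound in~\eqref{eq:over}.} We prove Remark~\ref{rem:kappa}, which contains this bound as the case $\kappa=1$. For a job with prediction $y$, take the grid and lower its points below $y$:
\[
t_i=(\eps/\kappa)\,g_i\quad(i<0),\qquad t_i=g_i\quad(i\ge0).
\]
As $\eps\le1$, these limits have mean measure at most $dt/(\ell t)$. Make every run $i\ne0$ regular, and put $v_0=\omega g_{-1}$ for a constant $\omega>0$.

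A correctly predicted job of size $x$ has mean waste at most $\eps y/(\kappa\ell)\le\eps x/\ell$. With~\eqref{eq:geo}, this gives $B\le(\eps+\delta)/\ell$. Run $0$ is made only if $g_{-1}<\kappa x/\eps$. By~\eqref{eq:main}, the expectation of $v_0$ over this event is at most $\omega\kappa x/\ell$ for a correct prediction, and at most $\omega\kappa x/(\eps\ell)$ in all cases. So~\eqref{eq:main} and~\eqref{eq:geo} give, for the best $\omega$,
\[
A\le\frac{f(\ell)}\ell+\frac{\omega\kappa(1+u)+2e^\ell/\omega}{2\ell}\le\frac{\sqrt{8\kappa(1+u)e^\ell}}\ell .
\]
Take $\ell=u+2$. Then $1-B/\eps\ge1/\ell$, and Lemma~\ref{lem:plan} gives the bound $8\kappa e^{u+2}$.

\medskip
\emph{Upper bound in~\eqref{eq:overlim}.} Fix $\ell>u$ and $\bar z>e^{\ell/2}$. Let $\theta\ge\sqrt\eps$ and $\mu=\theta/\eps$, and define $t(z)$ by~\eqref{eq:tz} with these parameters. Draw $z$ with $\ln z$ uniform on $[0,\ell/2]$, and put $\tau=t(z)$. The range of $\tau$ is an interval $J=[t_-,t_+]$, where $t_+=(\bar z-1)/\mu\le\bar z\sqrt\eps$ and $r_0:=t_+/t_-$ depends only on $\ell$ and $\bar z$.

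The density of $\tau$ at $t(z)$ is $2\mu z^2/(\ell(2\bar z-z))$, while $1/(2z)+\mu\tau=(2\bar z-z)/(2z^2)$. Hence, for every $x>0$,
\begin{equation}\label{eq:equalize}
\E\Big[\frac1{2z}+\mu\tau\,;\ \tau<x\Big]=\frac\mu\ell\,|J\cap(0,x)| .
\end{equation}

Let $r=\eps^{-1/2}$, and take $\eps$ so small that $r>\max(r_0,2)$ and $\bar z\sqrt\eps<1$. We describe the plan for the prediction $1$; for other predictions, it is rescaled. With $\tau'=\tau/t_-\in[1,r_0]$, the limits are
\[
\dots,\ \tau/r^2,\ \tau/r,\ \tau,\ \tau',\ r\tau',\ r^2\tau',\ \dots
\]
The \emph{main run}, with limit $\tau'$, has weight $1/z$. Every other run has weight $\sqrt{t_{i-1}t_i}$, and thus costs at most $\sqrt r$ times its duration. For a job of size $x$, we split the mean of its cost plus $\mu$ times its waste into three parts.
\begin{enumerate}
\item \emph{The waste term and the term $v/2$ of the main run.} Each limit is a fixed multiple $a\tau$, and the ranges $aJ$ are disjoint. By~\eqref{eq:equalize}, $\E[\mu a\tau;a\tau<x]\le(\mu/\ell)|aJ\cap(0,x)|$. For $a=1$, the same bound also covers the term $v/2$. So this part is at most $\mu x/\ell$. For $x=1$, it is at most $\mu t_+/\ell=(\bar z-1)/\ell$.
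\item \emph{The term $S^2/(2v)$ of the main run.} It is at most $\bar zr_0x$. For $x=1$, its mean is $\E[z]/2=(e^{\ell/2}-1)/\ell\le(\bar z-1)/\ell$.
\item \emph{The cost of the other runs.} Since $r\ge2$, their total duration is at most $5x$, and at most $2t_+$ for $x=1$. Their cost is at most $\sqrt r$ times this.
\end{enumerate}
Mispredicted jobs carry at most a fraction $\delta=u\eps$ of the work. Therefore
\[
C(\theta)\le\frac{2(\bar z-1)+\theta u}\ell+\delta(\bar zr_0+5\sqrt r)+2t_+\sqrt r
=\frac{2(\bar z-1)+\theta u}\ell+O(\eps^{1/4}),
\]
uniformly in the instance and in $\theta\ge\sqrt\eps$. For $\theta<\sqrt\eps$, monotonicity gives $4\theta C(\theta)\le4\sqrt\eps\,C(\sqrt\eps)=O(\sqrt\eps)$. Maximizing over $\theta$ in~\eqref{eq:dual}, we obtain
\[
\limsup_{\rho\uparrow1}\Gany(\rho,u\eps)\le\frac{4(\bar z-1)^2}{\ell(\ell-u)}.
\]
Let $\bar z\downarrow e^{\ell/2}$ and minimize over $\ell$. \qed

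\subsection{Proof of Theorem~\ref{th:under}}

Write $h=\ln(1/\eps)$, so that $u=\alpha h$, and let $\eta>0$ be small.

\emph{Underestimates, upper bound.} Let $\alpha<1$. For a job with prediction $y$ and size $x\ge y$, use the limits $g_0,g_1,\dots$. Put $v_0=y+\omega g_{-1}$, and make the later runs regular. By~\eqref{eq:main}, $\E[v_0]\le(1+\omega/\ell)x$. A correctly predicted job makes only run $0$, and has $S_0^2/v_0\le x$. For the other jobs, use~\eqref{eq:main} and~\eqref{eq:geo}. With $\omega^2=2\delta e^\ell$, we get
\[
A\le1+\frac{\omega+2\delta e^\ell/\omega}{2\ell}+\frac{\delta f(\ell)}\ell\le1+\frac{\sqrt{8\delta e^\ell}}\ell,\qquad B\le\frac\delta\ell .
\]
For $\ell=h$, this reads $A\le1+\sqrt{8\alpha/h}$ and $B/\eps\le\alpha$. Lemma~\ref{lem:plan} gives $\limsup\Gund\le1/(1-\alpha)$.

\emph{Underestimates, lower bound.} Put $L=(1+\eta)h$ and $\gamma=\delta/(1+L)$. Let $X_0\in[1,e^L]$ satisfy $\pp(X_0>t)=\gamma/t$ for $1\le t<e^L$, and let all predictions be $1$. Then $\E[X_0;X_0\ne1]=\delta$ and $m:=\E[X_0]\in[1,1+\delta]$, so Lemma~\ref{lem:spread} applies.

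In a deterministic sequence, every job makes the first run whose limit is at least $1$. If this limit is below $e^L$, then $B\ge\gamma/m$. Otherwise,~\eqref{eq:amgm} gives $A\ge\sqrt{\E[X_0^2]}/m\ge\sqrt{\gamma e^L}/m$. Thus
\[
C_0(\theta)\ge\min\Big\{1+\frac{\theta\gamma}{\eps m},\ \frac{\sqrt{\gamma e^L}}m\Big\}\longrightarrow1+\frac{\theta\alpha}{1+\eta},
\]
because $\gamma/\eps\to\alpha/(1+\eta)$ and $\gamma e^L\to\infty$. Letting $\eta\downarrow0$ yields
\[
\liminf\Gund\ge\sup_{\theta>0}4\theta\big(1-(1-\alpha)\theta\big)=\frac1{(1-\alpha)^+}.
\]

\emph{Abstentions.} The expression minimized in~\eqref{eq:abs} is $(1-\delta+\delta f(\ell)/\ell)^2/(1-u/\ell)$. If $\alpha<2-\eta$, take $\ell=(2-\eta)h$. Then $\delta f(\ell)/\ell\to0$, and the expression tends to $1/(1-\alpha/(2-\eta))$.

Conversely, for small $\eps$ and all $\ell\ge(2+\eta)h$, we have $\delta f(\ell)/\ell\ge\alpha\eps^{-\eta/2}/(2+\eta)\to\infty$. For $u<\ell<(2+\eta)h$, a range that is empty if $\alpha\ge2+\eta$, the expression is at least $1/(1-\alpha/(2+\eta))$. Let $\eta\downarrow0$. \qed

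\subsection{Proof of Theorem~\ref{th:finite}}

Put $T=e^{u-2}$. Then $\E[X]=u-1$, $\lambda=\rho/(u-1)$ and $\pp(X=T)=1/T$. Given the arrival times, the predictions and the policy's randomness, all sequences of servers and limits are fixed, and the sizes of the jobs with $Y={?}$ are i.i.d.\ copies of $X$.

For such a job, call \emph{decisive} its first run with limit at least $1$. Earlier runs are always killed and reveal nothing. Call the job \emph{uncut} if the limit of its decisive run is at least $T$. Otherwise, this run has mean waste exactly $1$.

Assume $D<\infty$, and let $t\to\infty$ along a sequence that attains $D$. Let $q_t\lambda Nt$ be the mean number of uncut jobs arriving in $[0,t]$.

\emph{Many jobs are uncut.} For each job arriving in $[0,t]$, count its size and the waste of its decisive run, if any. This is at most $2T$ per job, and the total has mean $\lambda Nt(\E[X]+\delta-q_t)$. Jobs with delay at most $\sqrt t$ leave by time $t+\sqrt t+T$, so they contribute at most $N(t+\sqrt t+T)$. By Markov's inequality, the mean number of other jobs is $O(\sqrt t)$. Hence $\lambda(\E[X]+\delta-q_t)\le1+o(1)$, that is,
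\[
q_t\ge\delta-\eps\E[X]-o(1)=\eps-o(1).
\]

\emph{Uncut jobs block one another.} Cover $[0,t]$ by windows of length $T/2$. Group the uncut jobs by their arrival window and by the server of their decisive run. There are $N\lceil2t/T\rceil$ groups, and their average expected size is at least $m-o(1)$, where $m:=\eps\lambda T/2$. The hypotheses give $2\le m\le T/2$.

Consider a group of $n$ jobs, and condition also on all sizes outside it. Its decisive runs take place one after another, and the choice of the next job does not depend on the sizes of those not yet started. In order of service, the sizes are therefore i.i.d. The mean number of jobs of the group served after one of size $T$ is
\[
\sum_{j=0}^{n-1}\big(1-(1-1/T)^j\big)=\psi(n),\qquad \psi(x):=x-T\big(1-(1-1/T)^x\big).
\]
Each of these jobs starts its final run at least $T$ after the beginning of its window, so its delay is at least $T/2$.

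The function $\psi$ is convex and vanishes at $0$ and $1$, so it increases on $[1,\infty)$. Jensen's inequality over the groups gives $D\ge\psi(m)/\lambda$. By Taylor's formula and $(1-1/T)^{m}\ge1-m/T\ge1/2$,
\[
\psi(m)\ge\frac{m(m-1)}{4T}\ge\frac{m^2}{8T}.
\]
Therefore
\[
\frac D{\E[X]}\ge\frac{\eps^2\rho\,T}{32(u-1)^2}\ge\frac{\eps^2e^{u-2}}{64u^2},
\]
which proves the theorem. \qed

\end{document}
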